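# A Counterexample and a Sharp Step Size Condition for the Takahashi–Takahashi Iteration in Uniformly Smooth Spaces

Claude

*Autonomous unpublished manuscript*

Zhang and Wang showed that, in Hilbert space, the Takahashi–Takahashi iteration converges without the condition $|\lambda_{n+1}-\lambda_n|\to0$ on its step sizes. We show that this improvement fails for certain uniformly smooth norms on $\ell^2$ arbitrarily close to the usual one. Keeping the other parameter conditions, we construct a problem for which the iteration converges whenever $|\lambda_{n+1}-\lambda_n|\to0$. For a half-space of anchors, it has no weak limit when the steps alternate between any two distinct values. We also find the exact replacement for the condition, over all problems in uniformly smooth spaces on which constant steps always succeed. A step sequence gives convergence for all these problems and all admissible anchor weights if and only if none of the sets $\{n:|\lambda_{n+1}-\lambda_n|\ge\varepsilon\}$, $\varepsilon>0$, is piecewise syndetic.

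## 1. Introduction

Throughout, $X$ is a real uniformly smooth Banach space and $C\subseteq X$ is nonempty, closed and convex. We are given an $m$-accretive operator $B$ with domain in $C$, a nonexpansive mapping $S:C\to C$, and a mapping $A:C\to X$ such that $I-2\nu A$ is nonexpansive for some $\nu>0$. The problem is to find
$$x^*\in\Omega:=\operatorname{Fix}(S)\cap(A+B)^{-1}(0),\tag{1}$$
where $\Omega$ is assumed to be nonempty. Put $R_\lambda=(I+\lambda B)^{-1}$ and $T_\lambda=R_\lambda(I-\lambda A)$. Given an anchor $u\in C$ and a point $x_0\in C$, consider the algorithm
$$y_n=\alpha_nu+(1-\alpha_n)T_{\lambda_n}x_n,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)Sy_n,\tag{2}$$
where
$$\begin{gathered}0<a\le\lambda_n\le b<2\nu,\qquad 0<c\le\beta_n\le d<1,\\ \alpha_n\in[0,1],\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty.\end{gathered}\tag{3}$$

In a Hilbert space, the assumption on $A$ says that $A$ is $\nu$-inverse strongly monotone. Moreover, the resolvents of a bifunction satisfying the usual equilibrium hypotheses are those of a maximal monotone operator with domain in $C$ [3]. Thus (2) contains the algorithm of Takahashi and Takahashi [2] for generalized equilibrium and fixed point problems. They obtained strong convergence from (3) together with
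$$|\lambda_{n+1}-\lambda_n|\to0.\tag{4}$$
Zhang and Wang [1] viewed (1) as a fixed point problem for a composition and proved that (4) can be deleted.

Related results without (4) are known in Banach spaces. López, Martín-Márquez, Wang and Xu [4] treated anchored forward–backward splitting. Aoyama and Toyoda [5, 6] treated Halpern's iteration for resolvents and for strongly nonexpansive sequences. These works assume uniform convexity as well as smoothness. For a single averaged mapping, uniform smoothness alone is enough, by a theorem of Suzuki [7]. In another direction, Sulaver [8] found sharp thresholds for vanishing step sizes in a related Hilbert space scheme. We know of no earlier work that decides whether (4) is needed under uniform smoothness alone.

To pose this question properly, call problem (1) *reducible* if
$$\operatorname{Fix}(ST_\lambda)=\Omega,\qquad 0<\lambda<2\nu.\tag{5}$$
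This is the reduction behind [1], and it is automatic in Hilbert space. Hypotheses of this type also appear in Bauschke [9]. Reducibility is necessary even for constant steps: if $x\in\operatorname{Fix}(ST_\lambda)\setminus\Omega$, then $\lambda_n=\lambda$, $x_0=x$ and $u=T_\lambda x$ give $x_n=x$ for all $n$.

This paper determines how far (4) can be weakened for reducible problems. A set $D\subseteq\mathbb N$ is *syndetic* if, for some $m$, any $m$ consecutive natural numbers include an element of $D$. It is *piecewise syndetic* if, for some $m$, this holds within arbitrarily long intervals. Put
$$D_\varepsilon=\{n:|\lambda_{n+1}-\lambda_n|\ge\varepsilon\}.$$
Condition (4) says that every $D_\varepsilon$ is finite. Its exact replacement is

**(P)** *For every $\varepsilon>0$, the set $D_\varepsilon$ is not piecewise syndetic.*

We prove that (3) and (P) give strong convergence for every reducible problem (Theorem 5). Our main result is a single reducible problem, in an almost isometric renorming of $\ell^2$, on which every step sequence violating (P) fails for suitable $u$ and $(\alpha_n)$ (Theorem 7). So the theorem of [2] extends to reducible problems in uniformly smooth spaces, while that of [1] does not. Theorem 5 also shows that the space in such an example can be neither finite dimensional nor strictly convex.

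## 2. Preliminaries and Notations

We write $J$ for the normalized duality mapping of $X$. Since $X$ is uniformly smooth, $X^*$ is uniformly convex, and $J$ is single valued and uniformly norm continuous on bounded sets. If $X$ is also strictly convex, then $J$ is injective. Intervals of indices are intervals of integers.

The subdifferential inequality reads
$$\|x\|^2\le\|y\|^2+2\langle x-y,Jx\rangle.\tag{6}$$
If $z=tu+(1-t)z'$ with $0<t<1$, then $(1-t)(z-z')=t(u-z)$. Hence (6) gives, for every $x$,
$$\langle u-z,J(x-z)\rangle\le\frac{1-t}{2t}\big(\|x-z'\|^2-\|x-z\|^2\big).\tag{7}$$

**Lemma 1.** *Let $K\subseteq X$ be closed and convex, let $V:K\to K$ be nonexpansive with a fixed point, and let $u\in K$.*

(i) *As $t\downarrow0$, the solution of $z_t=tu+(1-t)Vz_t$ converges strongly to the unique $p\in\operatorname{Fix}(V)$ such that*
$$\langle u-p,J(q-p)\rangle\le0,\qquad\forall q\in\operatorname{Fix}(V).\tag{8}$$

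(ii) *If $(v_k)\subseteq K$ is bounded and $v_k-Vv_k\to0$, then $\limsup_k\langle u-p,J(v_k-p)\rangle\le0$.*

Part (i) is Reich's theorem [10]. For the standard consequence (ii), use (7) with $x=v_k$, $z=z_t$ and $z'=Vz_t$, let $k\to\infty$, and then let $t\downarrow0$. The point $p$ depends only on $u$ and $\operatorname{Fix}(V)$. We denote it by $Q_{\operatorname{Fix}(V)}u$.

**Lemma 2.** *Suppose that $\|v_k\|\to r$ and $\|w_k\|\to r$. Then $Jv_k-Jw_k\to0$ in either of the following cases:*

(i) *$\langle v_k,Jw_k\rangle\to r^2$;*

(ii) *$w_k=\theta_kv_k+(1-\theta_k)v_k'$, where $0<\theta\le\theta_k\le1$ and $\limsup_k\|v_k'\|\le r$.*

*Proof.* We may assume $r>0$. In case (i), evaluation at $v_k$ shows that $\|Jv_k+Jw_k\|\to2r$, and uniform convexity of $X^*$ applies. In case (ii), pairing the given identity with $Jw_k$ yields (i). □

The last lemma of this section is due to Cominetti, Soto and Vaisman [11].

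**Lemma 3.** *Let $V$ be a nonexpansive self-mapping of a bounded convex subset $K$ of a normed space. If $v_0\in K$ and $v_{i+1}=\theta_iv_i+(1-\theta_i)Vv_i$ with $\theta_i\in(0,1)$, then for $i\ge1$*
$$\|v_i-Vv_i\|\le\frac{\operatorname{diam}K}{\sqrt{\pi\sum_{j<i}\theta_j(1-\theta_j)}}.$$

## 3. Algorithm and Its Convergence

Write $V_\lambda=ST_\lambda$. We first record what remains of [1, Lemma 5] in the present setting.

**Lemma 4.** *Let $\lambda,\lambda'\in(0,2\nu)$ and $q\in\Omega$.*

(a) *$T_\lambda:C\to C$ is nonexpansive and $\operatorname{Fix}(T_\lambda)=(A+B)^{-1}(0)$.*

(b) *$\|T_\lambda x-T_{\lambda'}x\|\le|1-\lambda'/\lambda|\,\|x-T_\lambda x\|$ for $x\in C$.*

(c) *If $l_k\in[a,b]\subset(0,2\nu)$, $v_k\in C$, $\|v_k-q\|\to r$ and $\|T_{l_k}v_k-q\|\to r$, then $J(T_{l_k}v_k-q)-J(v_k-q)\to0$.*

(d) *Let $X$ be strictly convex and $0<\beta<1$. If $\|\beta x+(1-\beta)V_\lambda x-q\|=\|x-q\|$, then $x\in\Omega$. In particular, (5) holds.*

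*Proof.* (a) The resolvent is nonexpansive, and $I-\lambda A$ is a convex combination of $I$ and $I-2\nu A$. The description of the fixed points follows from the definition of $R_\lambda$.

(b) For $z=T_\lambda x$ we have $(x-z)/\lambda-Ax\in Bz$. Therefore $z=R_{\lambda'}\big(z+(\lambda'/\lambda)(x-z)-\lambda'Ax\big)$. Now use the nonexpansiveness of $R_{\lambda'}$.

(c) Put $w_k=(I-l_kA)v_k-(I-l_kA)q$. Then $\|T_{l_k}v_k-q\|\le\|w_k\|\le\|v_k-q\|$, so $\|w_k\|\to r$. Lemma 2(ii), with $\theta_k=1-l_k/(2\nu)$, gives $Jw_k-J(v_k-q)\to0$. Accretivity of $B$ gives
$$\langle w_k,J(T_{l_k}v_k-q)\rangle\ge\|T_{l_k}v_k-q\|^2.$$
Hence $Jw_k-J(T_{l_k}v_k-q)\to0$ by Lemma 2(i).

(d) The hypothesis forces $\|V_\lambda x-q\|=\|T_\lambda x-q\|=\|x-q\|$, and strict convexity gives $V_\lambda x=x$. By (c) and the injectivity of $J$, we also have $T_\lambda x=x$. Thus $x\in\Omega$. □

**Theorem 5.** *Let problem (1) be reducible and let (3) hold. The sequence generated by (2) converges strongly to $Q_\Omega u$ in each of the following cases:*

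(i) *$(\lambda_n)$ satisfies* (P);

(ii) *the uniformly smooth space $X$ is finite dimensional;*

(iii) *the uniformly smooth space $X$ is strictly convex.*

All three cases rest on the next lemma. Its choice of indices is a variant of the idea of Maingé [12] used in [1].

**Lemma 6.** *Assume (3) and let $p\in\Omega$. Then $(x_n)$ is bounded and*
$$x_{n+1}-\beta_nx_n-(1-\beta_n)V_{\lambda_n}x_n\to0.\tag{9}$$
*Put $r=\limsup_n\|x_n-p\|$ and $g_n=\langle u-p,J(x_n-p)\rangle$. If $r>0$, there are indices $n_k\to\infty$ such that, for each fixed $i\ge0$,*
$$\begin{gathered}\|x_{n_k-i}-p\|\to r,\qquad J(x_{n_k-i}-p)-J(x_{n_k}-p)\to0,\\ \liminf_kg_{n_k-i}\ge r^2/2.\end{gathered}\tag{10}$$

*Proof.* Put $\gamma_n=\alpha_n(1-\beta_n)$. Then
$$\|x_{n+1}-p\|\le(1-\gamma_n)\|x_n-p\|+\gamma_n\|u-p\|.\tag{11}$$
So $(x_n)$ is bounded and $y_n-T_{\lambda_n}x_n\to0$, which gives (9).

Set $s_n=\|x_n-p\|^2$ and $h_n=2\langle u-p,J(y_n-p)\rangle$. By (6) and convexity,
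$$s_{n+1}\le(1-\gamma_n)s_n+\gamma_nh_n.$$
Suppose that $\min\{s_{n+1},h_n\}\le t<r^2$ for all large $n$. For these $n$,
$$(s_{n+1}-t)^+\le(1-\gamma_n)(s_n-t)^+.$$
Since $\sum\gamma_n=\infty$, we get $r^2\le t$, a contradiction. We can therefore choose $n_k\to\infty$ with $s_{n_k+1}\to r^2$ and $\liminf_kh_{n_k}\ge r^2$.

By (11), $\|x_n-p\|\ge\|x_{n+1}-p\|-o(1)$. Induction on $i$ gives the first assertion in (10). The second follows by applying Lemma 2(ii) to
$$x_{n+1}-p=\beta_n(x_n-p)+(1-\beta_n)(Sy_n-p)$$
along each sequence $n=n_k-i$.

Finally, (9) and $\beta_n\le d$ force $\|T_{\lambda_n}x_n-p\|\to r$ along $n=n_k$. Lemma 4(c) then gives $h_{n_k}-2g_{n_k}\to0$. Together with the second assertion, this proves the third. □

*Proof of Theorem 5.* Let $p=Q_\Omega u$, and suppose that $r>0$ in Lemma 6. By (10), the set
$$\Gamma=\{n:g_n\ge r^2/4\}$$
contains arbitrarily long intervals. We derive a contradiction in each case.

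*Case (i).* By (P), every sufficiently long interval contains $m+1$ consecutive integers outside $D_{1/m}$. Hence there are $j_m\ge m$ with
$$[j_m,j_m+m]\subseteq\Gamma\setminus D_{1/m}.$$
Pass to a subsequence along which $\lambda_{j_m}\to\lambda\in[a,b]$. Then $\lambda_{j_m+i}\to\lambda$ for each fixed $i$. Define
$$v_{m,0}=x_{j_m},\qquad v_{m,i+1}=\beta_{j_m+i}v_{m,i}+(1-\beta_{j_m+i})V_\lambda v_{m,i}.$$
By (9), Lemma 4(b) and induction, $x_{j_m+i}-v_{m,i}\to0$ for each fixed $i$.

Let $K$ be the intersection of $C$ with a closed ball about $p$ containing $(x_n)$. This set is invariant under $V_\lambda$, so Lemma 3 gives
$$\limsup_m\|x_{j_m+i}-V_\lambda x_{j_m+i}\|\le\frac{\operatorname{diam}K}{\sqrt{\pi ic(1-d)}}.$$
Thus $\inf_{n\in\Gamma}\|x_n-V_\lambda x_n\|=0$. Since $\operatorname{Fix}(V_\lambda)=\Omega$, this contradicts Lemma 1(ii).

*Case (ii).* Take $p$ as the origin. After a diagonal extraction, $(x_{n_k-i},\lambda_{n_k-i},\beta_{n_k-i})\to(v_i,l_i,\theta_i)$ for every $i\ge0$. By (9) and (10), there is a functional $f$ of norm one with $f(u)>0$ such that
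$$Jv_i=rf\quad(i\ge0),\qquad v_{i-1}=\theta_iv_i+(1-\theta_i)V_{l_i}v_i\quad(i\ge1).\tag{12}$$
Order $X$ by the closed convex cone $\{x:\|x\|=f(x)\}$, writing $x\preceq y$ when $y-x$ belongs to it. Then $v_i\succeq0$. Also $V_{l_i}v_i\succeq0$, because $f(V_{l_i}v_i)=r\ge\|V_{l_i}v_i\|$.

Consider the linear subspaces
$$Y_i=\{x:-tv_i\preceq x\preceq tv_i\text{ for some }t>0\}.$$
By (12), $Y_i\subseteq Y_{i-1}$ and $V_{l_i}v_i\in Y_{i-1}$. Since $\dim X<\infty$, we have $Y_i=Y_{i-1}=:Y$ for some $i\ge1$. Write $v=v_i$ and $V=V_{l_i}$.

The set $\{x:-v\preceq x\preceq v\}$ is convex, symmetric and absorbing in $Y$. It therefore contains the closed ball of $Y$ of some radius $\varepsilon\in(0,r]$. The set
$$K=\{x\in C\cap Y:x\succeq0,\ f(x)=\varepsilon\}$$
is compact and convex, and it contains $\varepsilon v/r$.

We show that $V(K)\subseteq K$ by an order argument like that of Crandall and Tartar [13]. If $x\in K$, then $0\preceq x\preceq v$. Hence
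$$f(Vx)\le\|Vx\|\le\varepsilon,\qquad r-f(Vx)\le\|Vv-Vx\|\le\|v-x\|=r-\varepsilon.$$
All these inequalities must be equalities. So $f(Vx)=\varepsilon$ and $0\preceq Vx\preceq Vv\in Y$, which gives $Vx\in K$.

Brouwer's theorem and (5) now provide $q\in K\cap\Omega$. By smoothness, $Jq=\varepsilon f$. Thus $\langle u,Jq\rangle>0$, contrary to (8).

*Case (iii).* We combine the Banach limit method of Shioji and Takahashi [14] with the usual construction of an invariant measure from a sequence (see [15]). Average over longer and longer intervals in $\Gamma$ and take a limit along a free ultrafilter. This gives a Banach limit with $\operatorname{LIM}g_n\ge r^2/4$.

Let $\Sigma=([a,b]\times[c,d])^{\mathbb N}$, and let $\tau:\Sigma\to\Sigma$ delete the first coordinate. Fix $\omega_0\in\Sigma$, and obtain $\omega_{n+1}$ by prefixing $(\lambda_n,\beta_n)$ to $\omega_n$. The formula $\int\phi\,d\mu=\operatorname{LIM}\phi(\omega_n)$, for continuous $\phi$, defines a $\tau$-invariant probability measure $\mu$.

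If $\omega$ begins with $(\lambda,\beta)$, put $U_\omega=\beta I+(1-\beta)V_\lambda$. By Lemma 4, $U_\omega x$ is jointly continuous in $(\omega,x)$. The mapping
$$(\mathcal Vz)(\omega)=U_\omega z(\tau\omega)$$
is nonexpansive on the closed convex set of $C$-valued elements of $L^2(\mu;X)$. This space is uniformly smooth, by [16] and duality, and its duality mapping acts pointwise.

If $\mathcal Vz=z$, then $\|z(\omega)-p\|\le\|z(\tau\omega)-p\|$ almost everywhere. The two sides have the same integral, so they agree almost everywhere. By Lemma 4(d), $z$ takes its values in $\Omega$. Consequently the constant function $p$ is the point characterized by (8) for $\mathcal V$ and the constant anchor $u$.

The contraction principle in the supremum norm gives a continuous solution of $z_t=tu+(1-t)\mathcal Vz_t$, with $\sup_\omega\|z_t(\omega)-p\|\le\|u-p\|$. By Lemma 1(i),
$$\operatorname{LIM}\|z_t(\omega_n)-p\|=\int\|z_t-p\|\,d\mu\to0\qquad(t\downarrow0).\tag{13}$$
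Apply (7) with $x=x_{n+1}$, $z=z_t(\omega_{n+1})$ and $z'=U_{\omega_{n+1}}z_t(\omega_n)$. By (9), $\|x-z'\|\le\|x_n-z_t(\omega_n)\|+o(1)$. Shift invariance of the Banach limit yields
$$\operatorname{LIM}\langle u-z_t(\omega_n),J(x_n-z_t(\omega_n))\rangle\le0.$$
By uniform continuity of $J$, for each $\varepsilon>0$ this pairing differs from $g_n$ by at most $\varepsilon+M_\varepsilon\|z_t(\omega_n)-p\|$, with $M_\varepsilon$ independent of $n$ and $t$. So (13) gives $\operatorname{LIM}g_n\le0$, a contradiction. □

## 4. Algorithm and Its Divergence

In this section $C=X$ and $A=0$. Thus $T_\lambda=R_\lambda$, and $\nu$ may be taken arbitrarily large. The usual norm of $\ell^2$ is denoted by $|\cdot|$.

**Theorem 7.** *Let $\kappa>1$. There are a uniformly smooth space $X=(\ell^2,\|\cdot\|)$ with $\kappa^{-1}|x|\le\|x\|\le\kappa|x|$, a bounded linear $m$-accretive operator $B$, a nonexpansive mapping $S:X\to X$, and a nonzero $f\in X^*$ such that*
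$$\operatorname{Fix}(SR_\lambda)=\Omega=\{0\},\qquad\forall\lambda>0,$$
*and such that the following assertions hold. Let $x_0\in X$ and $f(u)>0$, and let $(\lambda_n)$ and $(\beta_n)$ be as in (3).*

(a) *If some $D_\varepsilon$ is syndetic, then for every $(\alpha_n)$ as in (3), the sequence generated by (2) has no weak limit.*

(b) *If some $D_\varepsilon$ is piecewise syndetic, the same is true for some nonincreasing $(\alpha_n)$ as in (3), which depends only on $(\lambda_n)$.*

The unit sphere of $X$ will have a face consisting of the probability measures on binary sequences. An orbit in this face records the past step sizes in the lengths of runs of ones. Constant steps lead to Bernoulli measures, whereas persistent jumps lead to measures singular to them. We use this singularity to make $S$ preserve the norm along orbits of the second kind only.

We first construct the space. Fix $0<\rho\le1/2$ so small that $\eta=\rho/\sqrt{1-\rho^2}$ satisfies $1+\eta\le\kappa$. Note that $\eta^2\le1/3$.

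Index the standard basis $(e_w)$ of $H=\ell^2$ by the finite words $w$ in the letters $0,1$, including the empty word. Let $\ell(w)$ be the length of $w$, and put
$$e=e_\emptyset,\qquad f(x)=x_\emptyset,\qquad H_0=\ker f.$$
We represent a finite signed Borel measure $\mu$ on $\{0,1\}^{\mathbb N}$ by the vector
$$\widehat\mu=\sum_w\rho^{\ell(w)}\mu([w])\,e_w,$$
where $[w]$ is the set of sequences beginning with $w$. This representation is linear and injective.

For a probability measure, the words of length $k$ contribute at most $\rho^{2k}$ to $|\widehat\mu|^2$. Hence the representation is weak\*-to-norm continuous on the probability measures. Their image $\Phi$ is compact and convex, and
$$f(\varphi)=1,\qquad|\varphi-e|\le\eta\qquad(\varphi\in\Phi).$$

For $i=0,1$, define
$$P_ix=f(x)e+\rho\sum_wx_we_{iw}.$$
On measures, $P_i$ is the operation of prefixing the letter $i$ to a random sequence. Therefore
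$$P_i\Phi\subseteq\Phi,\qquad f\circ P_i=f,\qquad|P_ih|=\rho|h|\quad(h\in H_0).\tag{14}$$

Let $X$ be $H$ with the norm whose unit ball is the closed convex hull of the symmetric set
$$E=\{r\varphi+h:\ r\in\mathbb R,\ \varphi\in\Phi,\ h\in H_0,\ r^2+|h|^2\le1\}.$$

**Lemma 8.** *This norm has the following properties.*

(a) *$\kappa^{-1}|x|\le\|x\|\le\kappa|x|$, and $X$ is uniformly smooth.*

(b) *$\|f\|=1$, and $\|x\|=f(x)$ if and only if $x$ represents a nonnegative measure. In particular, $J(t\varphi)=tf$ for $t\in\mathbb R$ and $\varphi\in\Phi$.*

(c) *$\|P_i\|\le1$ for $i=0,1$.*

(d) *$\|P_0x+\tfrac12(t-f(x))e\|\le\|x\|$ whenever $|t|\le\|x\|$.*

*Proof.* (a) Put $G_\varphi x=x+f(x)(\varphi-e)$. Its inverse is $x\mapsto x-f(x)(\varphi-e)$, and both have norm at most $\kappa$ on $H$. The set $E$ is the union of the images of the Hilbert unit ball under the operators $G_\varphi$. This proves the comparison of norms, and also $\|G_\varphi x\|\le|x|$.

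The dual norm is $\|\xi\|_*=\max_{\varphi\in\Phi}|G_\varphi^*\xi|$, and $|G_\varphi^*\xi|\ge\kappa^{-2}\|\xi\|_*$ for every $\varphi$. The parallelogram law gives
$$\|\xi+\zeta\|_*^2\le2\|\xi\|_*^2+2\|\zeta\|_*^2-\kappa^{-4}\|\xi-\zeta\|_*^2.$$
So $X^*$ is uniformly convex and $X$ is uniformly smooth.

(b) We have $|f|\le1$ on $E$ and $\Phi\subseteq E$. Hence $\|f\|=1$ and $\|\varphi\|=1$ on $\Phi$. If $x=r\varphi+h\in E$, then
$$\|x-\varphi\|^2=\|G_\varphi((r-1)e+h)\|^2\le(1-r)^2+|h|^2\le2(1-r).$$
The inequality $\operatorname{dist}(x,\Phi)^2\le2(1-f(x))$ defines a closed convex set containing $E$. It therefore holds on the whole unit ball. Thus $\|x\|=f(x)=1$ implies $x\in\Phi$. The remaining assertions follow by homogeneity and smoothness.

(c) By (14), $P_iE\subseteq E$.

(d) By homogeneity, symmetry and convexity, it suffices to show that the continuous affine mapping $x\mapsto P_0x+\frac12(1-f(x))e$ sends $E$ into $E$. It sends $r\varphi+h$ to $r'\varphi'+h'$, where
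$$\varphi'=P_0\varphi,\qquad r'=\frac{1+r}2,\qquad h'=P_0h+\frac{1-r}2(e-\varphi')\in H_0.$$
Finally,
$$|h'|^2\le2\rho^2(1-r^2)+\frac{\eta^2}2(1-r)^2\le\frac{1-r^2}2+\frac{(1-r)^2}4=1-(r')^2.\qquad\square$$

Set $B=I-P_1$, which is $m$-accretive by Lemma 8(c). With $\sigma(\lambda)=\lambda/(1+\lambda)$, its resolvent is
$$R_\lambda=(1-\sigma(\lambda))\sum_{j\ge0}\sigma(\lambda)^jP_1^j.\tag{15}$$
We also put $R_0=I$. The operator $R_\lambda$ depends continuously on $\lambda\ge0$. It preserves $f$, maps $\Phi$ into $\Phi$, and satisfies $|R_\lambda h|\le|h|$ on $H_0$. On measures, it prefixes an independent run of $N$ ones, where $\Pr(N\ge j)=\sigma(\lambda)^j$.

Let $\pi_\lambda$ be the Bernoulli measure under which the letters are independent and equal $1$ with probability $\sigma(\lambda)$. Splitting a sequence after its first zero shows that
$$R_\lambda P_0\widehat\pi_\lambda=\widehat\pi_\lambda.\tag{16}$$

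We next describe the states produced by persistent jumps. For an integer $m\ge2$, let $\Sigma_m$ consist of the sequences $\omega=(l_k,\theta_k)_{k\ge0}$ in $[0,m]\times[0,1-1/m]$ such that any $m$ consecutive indices include a $k$ with $|l_{k+1}-l_k|\ge1/m$. This set is nonempty and compact in the product topology.

For $\omega\in\Sigma_m$, put $M_k=\theta_kI+(1-\theta_k)P_0R_{l_k}$ and define
$$v(\omega)=\lim_{k\to\infty}M_1M_2\cdots M_k\varphi,\qquad z(\omega)=R_{l_0}v(\omega),\tag{17}$$
where $\varphi\in\Phi$. Each $M_k$ maps $\Phi$ into itself with Lipschitz constant at most $1-1/(2m)$ for $|\cdot|$. So the limit exists uniformly in $\omega$ and does not depend on $\varphi$. In particular, $z$ is continuous and $Z_m=z(\Sigma_m)$ is a compact subset of $\Phi$.

**Lemma 9.** *For $m\ge2$ and $\lambda>0$, every measure represented by a point of $Z_m$ is singular with respect to $\pi_\lambda$.*

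*Proof.* Fix $\omega\in\Sigma_m$, and write $\sigma_k=\sigma(l_k)$ and $\sigma=\sigma(\lambda)$. Take independent random variables $N_k$ $(k\ge0)$ and $\xi_k\in\{0,1\}$ $(k\ge1)$ with
$$\Pr(N_k\ge j)=\sigma_k^j,\qquad\Pr(\xi_k=1)=1-\theta_k\ge1/m.$$
The operator $M_k$ prefixes the block $01^{N_k}$ if $\xi_k=1$, and prefixes nothing otherwise. Almost surely, there are infinitely many indices $k_1<k_2<\cdots$ at which $\xi_k=1$. Thus $z(\omega)$ represents the law of
$$1^{N_0}\,0\,1^{N_{k_1}}\,0\,1^{N_{k_2}}\,0\cdots.\tag{18}$$

Define the bounded function
$$\chi(n)=\mathbf 1_{\{n\ge2\}}-2\sigma\mathbf 1_{\{n\ge1\}}+\sigma^2.$$
Then $\mathbb E\chi(N_k)=(\sigma_k-\sigma)^2$. Let $\mathcal E$ be the Borel set of sequences $1^{n_0}01^{n_1}01^{n_2}0\cdots$ for which $i^{-1}\sum_{j=1}^i\chi(n_j)\to0$. Under $\pi_\lambda$, the variables $\chi(n_j)$ are independent and have mean zero. Hence $\pi_\lambda(\mathcal E)=1$.

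If $|l_{k+1}-l_k|\ge1/m$, then $|\sigma_{k+1}-\sigma_k|\ge2\delta$, where $\delta=1/(2m(1+m)^2)$. So any $m+1$ consecutive indices include a $k$ with $|\sigma_k-\sigma|\ge\delta$. The strong law for independent, uniformly bounded variables gives, almost surely,
$$\liminf_n\frac1n\sum_{k=1}^n\xi_k\chi(N_k)=\liminf_n\frac1n\sum_{k=1}^n(1-\theta_k)(\sigma_k-\sigma)^2\ge\frac{\delta^2}{m(m+1)}.$$
Taking $n=k_i\ge i$, we obtain $\liminf_i i^{-1}\sum_{j=1}^i\chi(N_{k_j})>0$. Therefore the sequence (18) almost surely lies outside $\mathcal E$. □

We can now define $S$. The set
$$Z=\{0\}\cup\bigcup_{m\ge2}m^{-1}Z_m$$
is compact, because $m^{-1}Z_m$ is a compact set of vectors of norm $1/m$. Put
$$\psi(x)=\max\Big\{0,\ \max_{z\in Z}\big(f(z)-\|z-x\|\big)\Big\},\qquad Sx=P_0x+\tfrac12\big(\psi(x)-f(x)\big)e.\tag{19}$$

**Lemma 10.** *The mapping $S$ is nonexpansive and agrees with $P_0$ on $Z$. Moreover, $\operatorname{Fix}(SR_\lambda)=\Omega=\{0\}$ for every $\lambda>0$.*

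*Proof.* The function $\psi$ is $1$-Lipschitz. Lemma 8(d), applied to $x-y$ with $t=\psi(x)-\psi(y)$, shows that $S$ is nonexpansive.

Since $f(z)=\|z\|$ on $Z$, we have $\psi(0)=0$. For $z\in Z$, it follows that $f(z)\le\psi(z)\le\|z\|=f(z)$. Hence $Sz=P_0z$. In particular, $0\in\Omega\subseteq\operatorname{Fix}(SR_\lambda)$.

Now suppose that $x=Sy$ and $y=R_\lambda x$. Put $r=f(x)=f(y)$. Applying $f$ to $x=Sy$ gives $\psi(y)=r$. Consequently $r\ge0$, $x=P_0y$ and $y=R_\lambda P_0y$. By (16), the vector $y-r\widehat\pi_\lambda\in H_0$ is fixed by $R_\lambda P_0$. This operator is a strict contraction on $(H_0,|\cdot|)$, so $y=r\widehat\pi_\lambda$.

Assume that $r>0$. Since $\psi(y)=r$, some $z\in Z$ satisfies
$$\|z-y\|=f(z)-r=f(z-y).$$
Necessarily $z\ne0$, so $z=\widehat\mu/m$ with $\widehat\mu\in Z_m$ for some $m$. By Lemma 8(b), the measure $\mu/m-r\pi_\lambda$ is nonnegative. This contradicts Lemma 9. Thus $r=0$ and $x=y=0$. □

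Call an interval *$m$-rough* if any $m$ consecutive integers in it include an element of $D_{1/m}$. This property passes to subintervals and to larger $m$.

**Lemma 11.** *Assume (3) and $f(u)>0$, and suppose that the sequence generated by (2) converges weakly. Then $x_n\to0$ strongly. Moreover, if $m\ge2$ and $\Delta_k$ are finite $m$-rough intervals with $\min\Delta_k\to\infty$, then*
$$\sum_{n\in\Delta_k}\alpha_n\to0.$$

*Proof.* We first show that $(x_n)$ is relatively compact. Put $\Theta(x)=\sum_w(3/2)^{2\ell(w)}x_w^2$. The sets
$$K_t=\{x:\|x\|\le t,\ \Theta(x)\le4t^2\},\qquad t>0,$$
are compact and convex, and their union is dense. If $x\in K_t$ and $x'$ is either $P_1x$ or $Sx$, then $\|x'\|\le t$ and
$$\Theta(x')=f(x')^2+(3\rho/2)^2\Theta(x)\le t^2+\tfrac94t^2\le4t^2.$$
So $K_t$ is invariant under $S$ and $P_1$, and by (15) under every $R_\lambda$. Hence the iterates stay in $K_t$ when $u,x_0\in K_t$. Changing each of $u$ and $x_0$ by at most $\varepsilon$ changes every iterate by at most $\varepsilon$. Thus $(x_n)$ is totally bounded for arbitrary $u$ and $x_0$.

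It follows that $(x_n)$ converges strongly. By (9) and Lemma 4(b), its limit is fixed by $SR_\lambda$ for any cluster value $\lambda$ of $(\lambda_n)$. Lemma 10 shows that the limit is $0$. Consequently $R_{\lambda_n}x_n\to0$ and $y_n\to0$ as well.

Increase $m$, if necessary, so that $b\le m$ and $d\le1-1/m$. Let $[s,t]$ be an $m$-rough interval. Define $(\tilde\lambda_n,\tilde\beta_n)$ for all integers $n\le t+1$ as follows. For $n\ge s$, keep the given parameters. For $n<s$, let $\tilde\beta_n=0$ and let $\tilde\lambda_n$ alternate between $0$ and $1$, with $|\tilde\lambda_{s-1}-\lambda_s|\ge1/2$. Then
$$\omega_n=(\tilde\lambda_{n-k},\tilde\beta_{n-k})_{k\ge0}\in\Sigma_m,\qquad s\le n\le t+1.$$

Put $v_n=v(\omega_n)/m$ and $z_n=z(\omega_n)/m\in Z$. By (17) and Lemma 10, these vectors satisfy the algorithm without its anchor:
$$z_n=R_{\lambda_n}v_n,\qquad v_{n+1}=\beta_nv_n+(1-\beta_n)Sz_n\qquad(s\le n\le t).\tag{20}$$
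By Lemma 8(b), $\|v_n\|=1/m$ and $J(-z_n)=-f/m$.

We have $y_n-z_n=R_{\lambda_n}(x_n-v_n)+\alpha_n(u-R_{\lambda_n}x_n)$. Hence (6) gives
$$\|y_n-z_n\|^2\le\|x_n-v_n\|^2+2\alpha_n\langle u-R_{\lambda_n}x_n,J(y_n-z_n)\rangle.$$
By uniform continuity of $J$, there is an $n_0$, independent of $[s,t]$, such that the pairing is at most $-f(u)/(2m)$ whenever $n\ge n_0$. For $s\ge n_0$, it follows from (2), (20) and convexity that
$$\|x_{n+1}-v_{n+1}\|^2\le\|x_n-v_n\|^2-\frac{(1-d)f(u)}m\,\alpha_n\qquad(s\le n\le t).$$
Summing, we obtain
$$\frac{(1-d)f(u)}m\sum_{n=s}^t\alpha_n\le\|x_s-v_s\|^2-\|x_{t+1}-v_{t+1}\|^2.$$
Since $x_n\to0$ and $\|v_n\|=1/m$, both squared norms on the right tend to $m^{-2}$ as $s\to\infty$, uniformly in $t$. □

*Proof of Theorem 7.* Lemmas 8 and 10 give the assertions about $X$, $B$ and $S$.

(a) If $D_\varepsilon$ is syndetic, then for some $m$ every interval is $m$-rough. Since $\sum\alpha_n=\infty$, there are finite intervals arbitrarily far out on which the $\alpha_n$ sum to at least $1$. Lemma 11 excludes weak convergence.

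(b) If $D_\varepsilon$ is piecewise syndetic, then for some $m$ there are arbitrarily long $m$-rough intervals. Choose successive disjoint ones $\Delta_1,\Delta_2,\dots$ whose cardinalities satisfy $2\le L_1<L_2<\cdots$. Put $\alpha_n=1/L_k$, where $k$ is the least index with $n\le\max\Delta_k$. This sequence is nonincreasing, tends to zero, and has sum $1$ on each $\Delta_k$. It satisfies (3), and Lemma 11 again excludes weak convergence. □

## 5. Applications

Theorems 5(i) and 7(b) together give the characterization announced in the introduction.

**Corollary 12.** *Fix $(\lambda_n)\subseteq[a,b]\subset(0,\infty)$ and $(\beta_n)\subseteq[c,d]\subset(0,1)$. The following are equivalent.*

(i) *For every reducible problem in a uniformly smooth space with $2\nu>b$, every $(\alpha_n)$ as in (3), and all $u,x_0\in C$, algorithm (2) converges strongly to a solution.*

(ii) *For the single problem of Theorem 7, with $u=e$ and $x_0=0$, algorithm (2) converges weakly for every nonincreasing $(\alpha_n)$ as in (3).*

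(iii) *Condition* (P) *holds.*

The next corollary shows that the asymptotic density of the jumps does not decide convergence.

**Corollary 13.** *Assume (3). Let $(\lambda_n)$ take two distinct values, with $\lambda_{n+1}\ne\lambda_n$ exactly when $n\in D$.*

(a) *If $D$ is the set of squarefree integers, which has density $6/\pi^2$, then (2) converges strongly to $Q_\Omega u$ for every reducible problem.*

(b) *If $D$ is the set of multiples of a positive integer, then (2) has no weak limit for the problem of Theorem 7 with $f(u)>0$.*

(c) *If $D=\bigcup_{k\ge1}[2^k,2^k+k]$, which has density zero, then the conclusion of* (b) *holds for some nonincreasing $(\alpha_n)$ as in (3).*

*Proof.* For (a), take distinct primes $p_1,\dots,p_m$. By the Chinese remainder theorem, the congruences $n+i\equiv0\pmod{p_i^2}$, $1\le i\le m$, hold on an arithmetic progression. So every sufficiently long interval contains $m$ consecutive integers outside $D$. Thus (P) holds and Theorem 5 applies. The set in (b) is syndetic and the set in (c) is piecewise syndetic, so Theorem 7 applies to them. □

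Finally, the example shows that averaged mappings on a uniformly smooth space can acquire new fixed points under composition, even when their fixed point sets are identical.

**Corollary 14.** *For the problem of Theorem 7, let $U_\lambda=\frac12(I+SR_\lambda)$. Then $\operatorname{Fix}(U_\lambda)=\{0\}$ for every $\lambda>0$, but $U_{\lambda'}U_\lambda$ has a nonzero fixed point whenever $\lambda,\lambda'>0$ are distinct.*

*Proof.* The first assertion is Lemma 10. Let $\omega$ have $\theta_k=1/2$ and $(l_k)=(\lambda,\lambda',\lambda,\lambda',\dots)$. For large $m$, both $\omega$ and its shift $\omega'$ belong to $\Sigma_m$. By (17) and Lemma 10, $U_\lambda$ sends $v(\omega)/m$ to $v(\omega')/m$, and $U_{\lambda'}$ sends it back. These vectors have norm $1/m$. □

*Remark 15.* Corollary 12 concerns convergence for all anchor weights allowed by (3), as do the theorems of [1, 2]. For one prescribed sequence $(\alpha_n)$, Theorem 5 gives a sufficient condition and Lemma 11 gives a necessary one. We do not claim a characterization in that setting.

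## References

[1] H. Zhang and F. Wang, "An iterative method with norm convergence for a class of generalized equilibrium problems," *Journal of Applied Mathematics*, vol. 2013, Article ID 647524, 2013.

[2] S. Takahashi and W. Takahashi, "Strong convergence theorem for a generalized equilibrium problem and a nonexpansive mapping in a Hilbert space," *Nonlinear Analysis*, vol. 69, pp. 1025–1033, 2008.

[3] S. Takahashi, W. Takahashi, and M. Toyoda, "Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces," *Journal of Optimization Theory and Applications*, vol. 147, pp. 27–41, 2010.

[4] G. López, V. Martín-Márquez, F. Wang, and H.-K. Xu, "Forward-backward splitting methods for accretive operators in Banach spaces," *Abstract and Applied Analysis*, vol. 2012, Article ID 109236, 2012.

[5] K. Aoyama and M. Toyoda, "Approximation of zeros of accretive operators in a Banach space," *Israel Journal of Mathematics*, vol. 220, pp. 803–816, 2017.

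[6] K. Aoyama and M. Toyoda, "Approximation of common fixed points of strongly nonexpansive sequences in a Banach space," *Journal of Fixed Point Theory and Applications*, vol. 21, article 35, 2019.

[7] T. Suzuki, "A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings," *Proceedings of the American Mathematical Society*, vol. 135, pp. 99–106, 2007.

[8] E. Sulaver, "Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations," arXiv:2612.09454, 2026.

[9] H. H. Bauschke, "The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 202, pp. 150–159, 1996.

[10] S. Reich, "Strong convergence theorems for resolvents of accretive operators in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 75, pp. 287–292, 1980.

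[11] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel Journal of Mathematics*, vol. 199, pp. 757–772, 2014.

[12] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

[13] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proceedings of the American Mathematical Society*, vol. 78, pp. 385–390, 1980.

[14] N. Shioji and W. Takahashi, "Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces," *Proceedings of the American Mathematical Society*, vol. 125, pp. 3641–3645, 1997.

[15] H. Furstenberg, *Recurrence in Ergodic Theory and Combinatorial Number Theory*, Princeton University Press, Princeton, NJ, USA, 1981.

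[16] M. M. Day, "Some more uniformly convex spaces," *Bulletin of the American Mathematical Society*, vol. 47, pp. 504–507, 1941.
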